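\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\def\R{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{DC Proximal Newton with Unsafeguarded BFGS Metrics: Convergence of the Whole Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the proximal Newton algorithm of Rakotomamonjy, Flamary and Gasso for problems whose loss and regularizer are differences of convex (DC) functions. Its convergence theory relies on uniform bounds for the metrics, which the BFGS formula does not provide a priori. We show that these bounds need not be assumed. Suppose that the iterates are bounded, that a Kurdyka-\L ojasiewicz (KL) property holds, and that the convex part of the loss has a positive definite, locally Lipschitz Hessian. Then the algorithm with plain BFGS updates generates a sequence of finite length, which converges to a stationary point at the usual KL rates. No skipping, restart or fallback direction is used. Both parts of the regularizer may be non-smooth, and the subproblems may be solved inexactly. Boundedness of the matrices and of their inverses, and the Dennis-Mor\'e condition, are obtained as conclusions. Without the KL property, we show that the same algorithm can have non-stationary limit points.
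\end{abstract}

\section{Introduction}

Sparse models for high-dimensional data are often learned with non-convex penalties such as SCAD or the capped-$\ell_1$. In transductive and robust learning, the loss is non-convex as well. These functions have simple DC decompositions, and Rakotomamonjy et al.\ \cite{rfg} used this structure to extend the proximal Newton method \cite{lee} to them. Their algorithm linearizes the concave terms, takes a proximal step in a metric $H_k$ that approximates the Hessian of the convex part of the loss, and then backtracks.

The main theorem of \cite{rfg} (Proposition 1 there) states that limit points of the iterates are stationary when $H_k\succeq mI$. Its KL version (Proposition 2 there) gives convergence of the sequence. It requires a smooth concave part in the regularizer, which excludes the capped-$\ell_1$. It also requires a quadratic model that majorizes the convex loss, and an additional condition on the line search.

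Both statements tacitly need an upper bound on $H_k$. For the objective $x^2/2$ with $H_k=2^{k+2}$, the iterates $x_{k+1}=(1-2^{-k-2})x_k$ have a non-zero limit whenever $x_0\ne0$.

Two-sided bounds on the metric are a customary hypothesis. For the full BFGS update, however, the classical theory derives them from the convergence of the iterates \cite{bn}, which is what one wants to prove. Our objective is to break this circle without modifying the algorithm. We obtain three results.
\begin{itemize}
\item Under the KL property, bounded runs with plain BFGS metrics have finite length and converge to a stationary point, and the metrics stay bounded above and below (Proposition~\ref{prop:main}). None of the three extra requirements of \cite[Prop.~2]{rfg} is needed.
\item The Dennis-Mor\'e condition holds along these runs. For a strongly convex loss with the capped-$\ell_1$ penalty, this gives superlinear convergence without any non-degeneracy assumption (Proposition~\ref{prop:dm}).
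\item Without the KL property, the BFGS matrices can blow up and a limit point can be non-stationary, even though $H_k\succeq I/2$ (Proposition~\ref{prop:cex}).
\end{itemize}

The proof of the first result has two steps. We first show that the path has finite length when each step is measured in its own metric $H_k$. We then show that, for \emph{any} bounded path, this length controls both the Euclidean length and the conditioning of the BFGS matrices. The second step is the main new ingredient.

Section~\ref{sec:algo} presents the problem, the algorithm and related works. Section~\ref{sec:analysis} contains the analysis, and Section~\ref{sec:ex} applies it to the learning problems of \cite{rfg}. Section~\ref{sec:conclu} concludes, and the longer computations are in the appendix.

\section{DC proximal Newton algorithm}
\label{sec:algo}

We consider the problem
\begin{equation}\label{eq:prob}
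\min_{x\in\R^n}F(x):=f(x)+h_1(x)-h_2(x),\quad f=f_1-f_2 .
\end{equation}
The functions $f_1,f_2:\R^n\to\R$ are convex with locally Lipschitz gradients. The function $h_1$ is proper, lower semi-continuous and convex, and $h_2:\R^n\to\R$ is convex. The algorithm depends on $f_2$ and $h_2$ only through their sum, so a less regular $f_2$ can be moved into $h_2$. We write $\|d\|_H^2=d^\top Hd$.

\subsection{Optimization scheme}

Fix $\alpha\in(0,1/2)$, $\beta\in(0,1)$ and $\eta\in[0,1)$. At $x_k$, take any $z_k\in\partial h_2(x_k)$ and set $v_k=\nabla f(x_k)-z_k$. Given $H_k\succ0$, the direction $d_k\neq0$ approximately minimizes $v_k^\top d+\frac12\|d\|_{H_k}^2+h_1(x_k+d)$, in the sense that some residual $r_k$ satisfies
\begin{equation}\label{eq:dir}
\begin{gathered}
r_k\in v_k+H_kd_k+\partial h_1(x_k+d_k),\\
\|r_k\|\,\|d_k\|\le\eta\|d_k\|_{H_k}^2 .
\end{gathered}
\end{equation}
The step size $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that
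\begin{equation}\label{eq:armijo}
F(x_k+td_k)\le F(x_k)+\alpha tD_k,
\end{equation}
where $D_k=v_k^\top d_k+h_1(x_k+d_k)-h_1(x_k)$. Algorithm~\ref{alg} collects these steps. For $\eta=0$ it is the algorithm of \cite{rfg}.

\begin{algorithm}[t]
\caption{DC proximal Newton \cite{rfg}, with inexact directions}
\label{alg}
\begin{algorithmic}[1]
\STATE choose $x_0\in\operatorname{dom}h_1$ and $H_0\succ0$
\FOR{$k=0,1,\dots$}
\STATE take $z_k\in\partial h_2(x_k)$ and set $v_k=\nabla f(x_k)-z_k$
\STATE stop if $0\in v_k+\partial h_1(x_k)$
\STATE find $d_k\ne0$ satisfying (\ref{eq:dir}), and $t_k$ by (\ref{eq:armijo})
\STATE set $s_k=t_kd_k$ and $x_{k+1}=x_k+s_k$
\STATE form $H_{k+1}\succ0$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Choice of the metric}

As in \cite{rfg}, the metric is built from the convex part of the loss. Fix $\rho\ge0$ and let $f_\rho=f_1+\frac\rho2\|\cdot\|^2$. With $u_k=\nabla f_\rho(x_{k+1})-\nabla f_\rho(x_k)$, the BFGS update is
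\begin{equation}\label{eq:bfgs}
H_{k+1}=H_k-\frac{H_ks_ks_k^\top H_k}{s_k^\top H_ks_k}+\frac{u_ku_k^\top}{s_k^\top u_k}.
\end{equation}
When $s_k^\top u_k>0$, it preserves positive definiteness and satisfies the standard identities
\begin{equation}\label{eq:det}
H_{k+1}s_k=u_k,\qquad
\frac{\det H_{k+1}}{\det H_k}=\frac{s_k^\top u_k}{s_k^\top H_ks_k}.
\end{equation}

A set $J\subset\mathbb N$ has \emph{positive lower density} if $\liminf_N|J\cap[0,N)|/N>0$. We treat three situations.
\begin{itemize}
\item[(M1)] $H_k\succeq mI$ for some $m>0$ and all $k$, and $\|H_k\|$ is bounded on a set of positive lower density.
\item[(M2)] $H_k\succeq mI$ for some $m>0$ and all $k$, and (\ref{eq:bfgs}) is defined and applied at every iteration.
\item[(M3)] (\ref{eq:bfgs}) is applied at every iteration, and $G(x):=\nabla^2f_\rho(x)$ exists, is positive definite and is locally Lipschitz.
\end{itemize}
Our main case is (M3), which assumes nothing about the matrices beyond $H_0\succ0$. Here $s_k^\top u_k>0$ holds automatically. Positive definiteness of $G$ is obtained by taking any $\rho>0$. This amounts to adding the same quadratic to $f_1$ and $f_2$, so it does not restrict $F$.

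\subsection{Related works}

Table~\ref{tab} summarizes the results closest to ours.

\begin{table}[t]
\caption{Related convergence results. ``Sequence'' means convergence of all the iterates under a KL property.}
\label{tab}
\centering\footnotesize
\begin{tabular}{l|lll}
Approach & Regularizer & Metric & Result\\\hline
\cite[Prop.~1]{rfg} & DC & bounded & limit points\\
\cite[Prop.~2]{rfg} & DC, $h_2$ smooth & bounded, majorant & sequence\\
\cite{lpt} & DC & $LI$ & sequence\\
\cite{vdk} & non-convex & bounded & sequence\\
\cite{zom} & convex & any, with fallback & sequence\\
this work & DC & plain BFGS & sequence\\\hline
\end{tabular}
\end{table}

The KL technique \cite{abs,bst} has been applied to variable metric methods by Chouzenoux et al.\ \cite{cpr}, Frankel et al.\ \cite{fgp} and Bonettini et al.\ \cite{bon}, under a priori conditions on the spectra of the metrics. Bounded metrics are also assumed in the inexact DC Newton-type methods of \cite{nny,lt} and in the recent regularized method of vom Dahl et al.\ \cite{vdk}. To handle a non-smooth $h_2$, we use a lifting by the conjugate $h_2^*$, which we borrow from Liu, Pong and Takeda \cite{lpt}.

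Several works relax the bounds by globalizing the method differently. Diouane et al.\ \cite{dho} use adaptive regularization, and Jia and Ochs \cite{jo} study a scheme based on model functions. The closest results are those of Ouyang and Milzarek \cite{om} and of Zeng et al.\ \cite{zom}, both for convex regularizers. The former link KL theory, boundedness of BFGS matrices and the Dennis-Mor\'e condition within a trust-region semismooth Newton method. The latter prove convergence of the sequence without bounding the Hessian approximations, but they test each direction and replace it with a first-order one when the test fails. Algorithm~\ref{alg} has neither a trust region nor such a test, so control of the steps has to come from the BFGS formula itself.

On the quasi-Newton side, Byrd and Nocedal \cite{bn} proved that a fixed fraction of the BFGS iterations is well behaved. Lemma~\ref{lem:good} below is their argument. For smooth non-convex problems, Li and Fukushima \cite{lf} used shifted secant pairs to obtain stationarity along a subsequence. Potentials that compare $H_k$ with a moving Hessian appear in the local analysis of Rodomanov and Nesterov \cite{rn}. Our potential is the S-divergence studied by Sra \cite{sra}. We are not aware of its earlier use for this purpose, nor of an earlier proof of Proposition~\ref{prop:main} in case (M3), even for smooth non-convex $F$.

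\section{Analysis}
\label{sec:analysis}

We use the same notion of stationarity as \cite{rfg}.

\begin{definition}
A point $x$ is stationary for Problem (\ref{eq:prob}) if $0\in\nabla f(x)+\partial h_1(x)-\partial h_2(x)$.
\end{definition}

If the algorithm stops, it does so at a stationary point. In Lemmas~\ref{lem:desc}--\ref{lem:sum} we therefore consider an \emph{infinite bounded} sequence $\{x_k\}$. Boundedness holds, for instance, when $F$ is coercive.

Let $R=\sup_k\|s_k\|$, and let $B$ be a closed ball containing all points within distance $R/\beta$ of an iterate. Let $L>0$ be a Lipschitz constant on $B$ for $\nabla f$, $\nabla f_1$ and $\nabla f_\rho$. In case (M3), let $\mu>0$ satisfy $G\succeq\mu I$ on $B$. We set $\delta_k=F(x_k)-F(x_{k+1})$ and
$$
q_k=\frac{\|d_k\|_{H_k}^2}{\|d_k\|^2},\qquad
b_k=\frac{\|H_kd_k\|^2}{\|d_k\|_{H_k}^2}.
$$
These ratios are unchanged when $d_k$ is replaced by $s_k$, and $q_k\le b_k$ by the Cauchy-Schwarz inequality.

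The first lemma is a directional form of the descent estimates of \cite{lee,rfg}.

\begin{lemma}\label{lem:desc}
We have $D_k\le-(1-\eta)\|d_k\|_{H_k}^2$, the line search terminates, and
\begin{equation}\label{eq:dec}
\delta_k\ge\alpha t_k|D_k|\ge\alpha(1-\eta)\|s_k\|_{H_k}^2 .
\end{equation}
Moreover $t_k\ge\min(1,c_0q_k)$, where $c_0=2\beta(1-\alpha)(1-\eta)/L$.
\end{lemma}

\textit{Proof:} The vector $\xi_k=r_k-v_k-H_kd_k$ belongs to $\partial h_1(x_k+d_k)$. Hence
$$D_k\le(v_k+\xi_k)^\top d_k\le-(1-\eta)\|d_k\|_{H_k}^2 .$$
For $t\in(0,1]$, convexity of $f_2$, $h_2$ and $h_1$ gives
\begin{multline}\label{eq:model}
F(x_k+td_k)-F(x_k)\le tD_k\\
+\big[f_1(x_k+td_k)-f_1(x_k)-t\nabla f_1(x_k)^\top d_k\big].
\end{multline}
The bracket is $o(t)$, so the line search terminates. Then (\ref{eq:dec}) follows from $t_k\le1$.

If $t_k<1$, the value $t=t_k/\beta$ was rejected, and $x_k+td_k\in B$. Thus $(1-\alpha)t|D_k|<\frac L2t^2\|d_k\|^2$, which yields $t_k>c_0q_k$. \hfill$\square$\\

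Since $F$ is bounded below on $B$, the values $F(x_k)$ decrease strictly to a finite limit $F_\infty$. We write $\varepsilon_k=F(x_k)-F_\infty>0$. We now isolate iterations at which the metric is well behaved along the step.

\begin{lemma}\label{lem:good}
Under (M1), (M2) or (M3), there is $M$ such that $J=\{k:\ 1/q_k+b_k\le M\}$ has positive lower density.
\end{lemma}

\textit{Proof:} Under (M1), use $q_k\ge m$ and $b_k\le\|H_k\|$.

In the other cases we have $\|u_k\|^2\le Ls_k^\top u_k$. This is the co-coercivity inequality for the convex function $f_\rho$, whose usual proof only involves points within distance $\|s_k\|$ of $x_k$ or $x_{k+1}$. Hence
$$\tr H_{k+1}\le\tr H_k-b_k+L .$$
Under (M2), summation gives $\sum_{k<N}b_k\le N(\tr H_0+L)$. At least half of the indices $k<N$ therefore satisfy $b_k\le2(\tr H_0+L)$, and all satisfy $q_k\ge m$.

Under (M3), let $\Psi(H)=\tr H-\log\det H>0$. By (\ref{eq:det}),
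$$\Psi(H_{k+1})\le\Psi(H_k)-(b_k-\log q_k)+L-\log\mu .$$
Also $b_k-\log q_k\ge b_k-\log b_k\ge b_k/2>0$. So at least half of the indices $k<N$ satisfy $b_k-\log q_k\le A$, where $A=2(\Psi(H_0)+L+|\log\mu|)$. For these indices, $b_k\le2A$ and $1/q_k\le e^A$. \hfill$\square$\\

Following \cite{lpt}, we introduce the lifted objective
$$E(x,z)=f(x)+h_1(x)-z^\top x+h_2^*(z).$$
It satisfies $E(x,z)=F(x)$ when $z\in\partial h_2(x)$. As $E$ is the sum of a $C^1$ function and a convex one, its limiting subdifferential is
$$\partial E(x,z)=\big(\nabla f(x)-z+\partial h_1(x)\big)\times\big(\partial h_2^*(z)-x\big).$$
Put $y_k=x_k+d_k$ and $X_k=(y_k,z_k)$. Let $\Omega$ be the set of limit points of $\{X_k\}_{k\in J}$.

\begin{lemma}\label{lem:lift}
There is $C>0$ such that, for all large $k\in J$,
\begin{equation}\label{eq:lift}
\|d_k\|^2+\dist(0,\partial E(X_k))^2+|E(X_k)-F(x_k)|\le C\delta_k .
\end{equation}
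The set $\Omega$ is non-empty and compact. For every $(\bar x,\bar z)\in\Omega$, the point $\bar x$ is stationary, $\bar z\in\partial h_2(\bar x)$, $0\in\partial E(\bar x,\bar z)$ and $E(\bar x,\bar z)=F(\bar x)=F_\infty$.
\end{lemma}

\textit{Proof:} For $k\in J$, Lemma~\ref{lem:desc} gives $t_k\ge\min(1,c_0/M)$. Hence $|D_k|=O(\delta_k)$ and
$$\|d_k\|^2+\|H_kd_k\|^2\le M\|d_k\|_{H_k}^2=O(\delta_k).$$
By (\ref{eq:dir}), $\|r_k\|\le\|H_kd_k\|$. Since $\delta_k\to0$, we have $y_k\in B$ for large $k\in J$.

From $\xi_k\in\partial h_1(y_k)$ and $x_k\in\partial h_2^*(z_k)$, we get
$$\big(\nabla f(y_k)-\nabla f(x_k)+r_k-H_kd_k,\,-d_k\big)\in\partial E(X_k).$$
From $h_2^*(z_k)=z_k^\top x_k-h_2(x_k)$, we get
$$E(X_k)-F(x_k)=D_k+f(y_k)-f(x_k)-\nabla f(x_k)^\top d_k .$$
These relations prove (\ref{eq:lift}). As $\partial h_2$ is bounded on $B$, the sequence $\{X_k\}_{k\in J}$ is bounded.

Let $X_k\to(\bar x,\bar z)$ along a subsequence of $J$. Then $x_k\to\bar x$ and $\xi_k\to\bar z-\nabla f(\bar x)$. Convex subdifferentials have closed graphs, so $\bar z-\nabla f(\bar x)\in\partial h_1(\bar x)$ and $\bar z\in\partial h_2(\bar x)$. This gives stationarity and $0\in\partial E(\bar x,\bar z)$.

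Lower semi-continuity and the inequality $h_1(y_k)\le h_1(\bar x)+\xi_k^\top(y_k-\bar x)$ imply $h_1(y_k)\to h_1(\bar x)$. Also $h_2^*(z_k)\to\bar z^\top\bar x-h_2(\bar x)=h_2^*(\bar z)$. Thus $E(\bar x,\bar z)=\lim E(X_k)=F_\infty$. \hfill$\square$\\

For metrics bounded above and below, one can take $J=\mathbb N$, and this lemma recovers \cite[Prop.~1]{rfg}. To control the iterations outside $J$, we need the KL property.

\begin{definition}
The function $E$ has the KL property at $\bar X$ if there are $a>0$ and a continuous concave $\varphi:[0,a)\to\R_+$, with $\varphi(0)=0$ and a continuous derivative $\varphi'>0$ on $(0,a)$, such that
$$\varphi'\big(E(X)-E(\bar X)\big)\dist(0,\partial E(X))\ge1$$
for all $X$ near $\bar X$ with $0<E(X)-E(\bar X)<a$. It has exponent $\theta$ if $\varphi$ is a multiple of $t^{1-\theta}$. It is a KL function if the property holds wherever $\partial E\ne\emptyset$.
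\end{definition}

We use two known facts.
\begin{itemize}
\item Proper lower semi-continuous functions definable in an o-minimal structure are KL functions \cite{bdls}. This covers $E$ whenever $f,h_1,h_2$ are definable in one such structure.
\item If $E$ is constant on a compact set and has the KL property at each of its points, then a single pair $(a,\varphi)$ works on a neighborhood of that set \cite[Lemma~6]{bst}. By a finite covering, a common exponent is preserved.
\end{itemize}
When $h_2$ has a Lipschitz gradient, as in \cite[Prop.~2]{rfg}, it can be moved into $f_2$. Then $h_2^*$ is the indicator of $\{0\}$, and the KL property of $E$ reduces to that of $F$.

\begin{lemma}\label{lem:sum}
If $E$ is a KL function and $J$ has positive lower density, then $\sum_{k\ge0}\sqrt{\delta_k}<\infty$. If in addition $E$ has exponent $\theta\in[1/2,1)$ on $\Omega$, then $\varepsilon_k=O(\lambda^k)$ for some $\lambda<1$ when $\theta=1/2$, and $\varepsilon_k=O(k^{-1/(2\theta-1)})$ when $\theta>1/2$.
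\end{lemma}

\textit{Proof:} Take $\varphi$ valid near $\Omega$, and let $k\in J$ be large. If $\varepsilon_k>2C\delta_k$, then (\ref{eq:lift}) gives $E(X_k)-F_\infty>\varepsilon_k/2$. Since $\varphi'$ is non-increasing, the KL inequality then yields $\varphi'(\varepsilon_k/2)^2C\delta_k\ge1$.

Set $\psi(t)=\max\{t^{-1/2},\varphi'(t/2)\}$ and, for all large $k$, $a_k=1/\psi(\varepsilon_k)$. Whether or not $\varepsilon_k>2C\delta_k$, we obtain
\begin{equation}\label{eq:ak}
a_k^2\le2C\delta_k\qquad\text{for all large }k\in J .
\end{equation}
The function $\psi$ is non-increasing and integrable at $0$. Hence $\{a_k\}$ is non-increasing and, for $k_0$ large,
$$\sum_{k\ge k_0}\frac{\delta_k}{a_k}=\sum_{k\ge k_0}\psi(\varepsilon_k)(\varepsilon_k-\varepsilon_{k+1})\le\int_0^{\varepsilon_{k_0}}\!\psi<\infty .$$
By (\ref{eq:ak}), $\{a_k\}$ is thus summable over $J$.

Enumerate $J$ as $j_1<j_2<\cdots$. Positive lower density gives an integer $K$ with $j_i\le Ki$ for large $i$. So $a_k\le a_{j_i}$ for $Ki\le k<K(i+1)$, and $\{a_k\}$ is summable over all large indices. The first claim follows from $2\sqrt{\delta_k}\le a_k+\delta_k/a_k$.

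With exponent $\theta$, (\ref{eq:ak}) gives $\delta_k\ge c_1\varepsilon_k^{2\theta}$ for large $k\in J$, with $c_1>0$. If $\theta=1/2$, each such iteration multiplies $\varepsilon_k$ by at most $1-c_1$. If $\theta>1/2$, convexity of $t^{1-2\theta}$ shows that it increases $\varepsilon_k^{1-2\theta}$ by at least $(2\theta-1)c_1$. The other iterations do not increase $\varepsilon_k$, so the rates follow from the density of $J$. \hfill$\square$\\

By (\ref{eq:dec}), we now know that $\sum_k\|s_k\|_{H_k}<\infty$. In case (M3), this still allows long steps in directions where $H_k$ is nearly singular. We exclude them with the S-divergence \cite{sra} of two positive definite matrices,
$$S(H,G)=\log\det\frac{H+G}2-\frac12\log\det(HG).$$
In terms of the eigenvalues $\lambda_i$ of $G^{-1}H$, it equals $\sum_iw(\lambda_i)$, where
$$w(\lambda)=\log\frac{1+\lambda}{2\sqrt\lambda}=\log\cosh\Big(\frac{\log\lambda}2\Big)\ge0 .$$
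A change of $G$ perturbs the usual trace potentials by an amount proportional to their size. It perturbs $S$ by an amount that does not depend on $H$, and this is why we use it.

\begin{lemma}\label{lem:S}
Let $H,G,G'\succ0$ and $s\ne0$.

(a) If $e^{-a}G\preceq G'\preceq e^aG$, then $|S(H,G')-S(H,G)|\le na/2$.

(b) Let $H_+$ be the BFGS update of $H$ with the pair $(s,Gs)$, and let
$$p=\frac{s^\top Hs}{s^\top Gs},\qquad\tau=\frac{s^\top G(H+G)^{-1}Gs}{s^\top Gs}.$$
Then
\begin{equation}\label{eq:Sdec}
S(H,G)-S(H_+,G)=\log\frac{\sqrt p}{2(1-\tau)}\ge w(p).
\end{equation}
\end{lemma}

\textit{Proof:} See Appendix~\ref{app:S}. \hfill$\square$\\

The next lemma is the key estimate. It does not involve $F$ or the way in which the steps are chosen.

\begin{lemma}\label{lem:len}
Let $\{x_k\}$ be any sequence in a ball $B$ with $0<\|s_k\|\le R$, and let $H_k$ follow (\ref{eq:bfgs}). Suppose that, on $B$, $G\succeq\mu I$ and $\|G(x)-G(y)\|\le L_G\|x-y\|^\nu$ with $\nu\in(0,1]$. Put $S_k=S(H_k,G(x_k))$. Then, for all $N$,
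\begin{equation}\label{eq:len}
S_N+\sum_{k<N}\|s_k\|^\nu\le S_0+C'\sum_{k<N}\|s_k\|_{H_k}^\nu ,
\end{equation}
where $C'$ depends only on $n,\mu,L_G,\nu$ and $R$.
\end{lemma}

\textit{Proof:} Let $\bar G_k=\int_0^1G(x_k+ts_k)\,dt$, so that $u_k=\bar G_ks_k$. This matrix satisfies $\bar G_k\succeq\mu I$ and lies within $L_G\|s_k\|^\nu$ of both $G(x_k)$ and $G(x_{k+1})$. So Lemma~\ref{lem:S}(a) applies to both pairs with $a=L_G\|s_k\|^\nu/\mu$. With $\kappa=nL_G/\mu$, we get
\begin{equation}\label{eq:Srec}
S_{k+1}\le S_k+\kappa\|s_k\|^\nu-W_k,
\end{equation}
where $W_k=S(H_k,\bar G_k)-S(H_{k+1},\bar G_k)$. By Lemma~\ref{lem:S}(b), $W_k\ge w(p_k)$ with $p_k=s_k^\top H_ks_k/s_k^\top u_k$.

The function $w$ is decreasing on $(0,1]$ and tends to $+\infty$ at $0$. Choose $\bar p\in(0,1)$ with $w(\bar p)\ge(\kappa+1)R^\nu$. If $p_k\le\bar p$, then $(\kappa+1)\|s_k\|^\nu\le W_k$. If $p_k>\bar p$, then $\|s_k\|^2\le\|s_k\|_{H_k}^2/(\mu\bar p)$. In both cases,
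$$(\kappa+1)\|s_k\|^\nu\le W_k+C'\|s_k\|_{H_k}^\nu$$
with $C'=(\kappa+1)(\mu\bar p)^{-\nu/2}$. Adding this to (\ref{eq:Srec}) and summing over $k$ gives (\ref{eq:len}). \hfill$\square$\\

We can now state the main result.

\begin{proposition}\label{prop:main}
Let Algorithm~\ref{alg} generate an infinite bounded sequence under (M1), (M2) or (M3), and let $E$ be a KL function.

(i) We have $\sum_k\|x_{k+1}-x_k\|<\infty$. The sequence converges to a stationary point $x^\star$, and $F(x_k)\to F(x^\star)$.

(ii) In case (M3), $\sup_k\big(\|H_k\|+\|H_k^{-1}\|\big)<\infty$.

(iii) Suppose that $E$ has exponent $\theta\in[1/2,1)$ on $\{x^\star\}\times\partial h_2(x^\star)$. If $\theta=1/2$, then $F(x_k)$ and $x_k$ converge R-linearly. If $\theta>1/2$, then
\begin{align*}
F(x_k)-F(x^\star)&=O\big(k^{-1/(2\theta-1)}\big),\\
\|x_k-x^\star\|&=O\big(k^{-(1-\theta)/(2\theta-1)}\big).
\end{align*}
\end{proposition}

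\textit{Proof:} Lemmas~\ref{lem:good} and~\ref{lem:sum} give $\sum_k\sqrt{\delta_k}<\infty$, so $\sum_k\|s_k\|_{H_k}<\infty$ by (\ref{eq:dec}).

In case (M3), Lemma~\ref{lem:len} with $\nu=1$ shows that $\{S_k\}$ is bounded. Since $w\ge0$ and $w$ tends to $+\infty$ at $0$ and at $+\infty$, the eigenvalues of $G(x_k)^{-1}H_k$ stay in a compact subset of $(0,\infty)$. As $\mu I\preceq G(x_k)\preceq LI$, this proves (ii).

In all three cases we now have $H_k\succeq mI$ for some $m>0$. Hence $\|s_k\|=O(\sqrt{\delta_k})$, and the sequence has finite length. Its limit $x^\star$ is the first component of every point of $\Omega$. Lemma~\ref{lem:lift} then gives (i), together with $\Omega\subset\{x^\star\}\times\partial h_2(x^\star)$.

The rates for $F(x_k)$ are those of Lemma~\ref{lem:sum}. For the iterates, $\|x_k-x^\star\|=O(\sum_{j\ge k}\sqrt{\delta_j})$. When $\theta=1/2$, use $\delta_j\le\varepsilon_j$. When $\theta>1/2$, H\"older's inequality gives, for $\nu\in(0,1]$,
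\begin{equation}\label{eq:block}
\sum_{j=k}^{2k-1}\delta_j^{\nu/2}\le k^{1-\nu/2}\varepsilon_k^{\nu/2}=O\big(k^{1-\nu\theta/(2\theta-1)}\big).
\end{equation}
Take $\nu=1$ and sum over the blocks starting at $k,2k,4k,\dots$ \hfill$\square$\\

The Lipschitz condition in (M3) can be weakened. Suppose that $G$ is only locally $\nu$-H\"older, and that $E$ has an exponent $\theta\in[1/2,1/(2-\nu))$ wherever $0\in\partial E$. Lemmas~\ref{lem:good}--\ref{lem:sum} are unaffected. The linear rate, or (\ref{eq:block}), gives $\sum_k\delta_k^{\nu/2}<\infty$. Lemma~\ref{lem:len} again bounds $\{S_k\}$, and Proposition~\ref{prop:main} remains true.

The identity (\ref{eq:Sdec}) also shows that the metric becomes exact along the steps, which is the Dennis-Mor\'e condition \cite{dm}. As a consequence, one iteration asymptotically matches a full step of the DC algorithm \cite{dca}.

\begin{proposition}\label{prop:dm}
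Under the hypotheses of Proposition~\ref{prop:main} in case (M3),
$$\|(H_k-G(x^\star))s_k\|=o(\|s_k\|).$$
Suppose moreover that $\rho=\eta=0$ and that $f_1$ is strongly convex. Let $T_k$ be the minimizer of
$$Q_k(x)=f_1(x)+h_1(x)-(\nabla f_2(x_k)+z_k)^\top x .$$
Then $t_k=1$ for large $k$, and $\|x_{k+1}-T_k\|=o(\|s_k\|)$. If also $f_2=0$ and $\{z_k\}$ takes finitely many values, then $x_k\to x^\star$ Q-superlinearly.
\end{proposition}

\textit{Proof:} See Appendix~\ref{app:dm}. \hfill$\square$\\

For bounded metrics, stationarity of the limit points needs no KL property. For BFGS metrics, this hypothesis cannot be dropped even for that weaker conclusion.

\begin{proposition}\label{prop:cex}
There is an instance of Problem (\ref{eq:prob}) in $\R^3$, and a bounded run of Algorithm~\ref{alg} with $\rho=\eta=0$, such that:
\begin{itemize}
\item $f_1$ is $C^\infty$ with $\|\nabla^2f_1-I\|\le1/400$, $f_2=0$, $h_1$ is the indicator of a ball, and $h_2$ is convex and Lipschitz;
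\item (M2) and (M3) hold, with $H_k\succeq I/2$ and $t_k=1$ for all $k$;
\item $\{H_k\}$ is unbounded, and $\{x_k\}$ has a non-stationary limit point.
\end{itemize}
\end{proposition}

\textit{Proof:} See Appendix~\ref{app:cex}. \hfill$\square$

\section{Examples}
\label{sec:ex}

We check the hypotheses on the two learning problems of \cite{rfg}. Both use the capped-$\ell_1$ penalty, for which $h_1$ and $h_2$ are polyhedral and non-smooth. Neither is covered by \cite[Prop.~2]{rfg}.

\subsection{Sparse Logistic Regression}

For examples $a_i$ with labels $\ell_i\in\{-1,1\}$, take $f_2=0$ and
$$f_1(x)=\sum_i\log\big(1+\exp(-\ell_ia_i^\top x)\big).$$
All the data are definable in the real exponential field, which is o-minimal, so $E$ is a KL function. Condition (M3) holds with $\rho=0$ when the $a_i$ span $\R^n$, and with any $\rho>0$ otherwise. Every bounded BFGS run therefore converges to a stationary point.

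Suppose now that a ridge term is included in $f_1$. Then $F$ is coercive and $f_1$ is strongly convex. Take $\rho=\eta=0$, and choose $z_k$ among the finitely many slopes of $h_2$. By Proposition~\ref{prop:dm}, the algorithm stops or converges Q-superlinearly from every $x_0$ and every $H_0\succ0$. This holds even when the limit lies on a kink of $h_2$.

\subsection{Sparse Transductive Logistic Regression}

The loss that \cite{rfg} places on unlabeled examples is, up to a constant, a difference of sums of shifted logistic functions. Both $f_1$ and $f_2$ are then convex, $C^\infty$ and definable in the same structure. Proposition~\ref{prop:main} applies to every bounded BFGS run, with the same choices of $\rho$.

\section{Conclusions}
\label{sec:conclu}

Under the KL property, bounded runs of the DC proximal Newton algorithm converge with plain BFGS metrics and a fully non-smooth DC regularizer. The spectral bounds that are usually assumed follow from a comparison between the Euclidean length of a path and its length in the BFGS metrics. A counterexample shows that the KL property cannot simply be removed.

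When no lower bound on the metrics is assumed, our proof needs a positive definite Hessian for $f_\rho$, with Lipschitz or suitable H\"older regularity. We make no claim for that case when $f_\rho$ only has a Lipschitz gradient.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:S}}
\label{app:S}

(a) By the Courant-Fischer formula, replacing $G$ with $G'$ changes each ordered $\log\lambda_i$ by at most $a$. The function $t\mapsto\log\cosh(t/2)$ is $\frac12$-Lipschitz, and the claim follows.

(b) The update and the quantities $S,p,\tau$ are compatible with the substitution
$$(H,G,s)\mapsto(G^{-1/2}HG^{-1/2},\,I,\,G^{1/2}s)$$
and with scaling of $s$. We may thus assume $G=I$ and $\|s\|=1$. Then $H_+=H+ss^\top-Hss^\top H/p$ and $\det H_+=\det H/p$.

With $P=(I+H)^{-1}$, we have
$$s^\top Ps=\tau,\quad s^\top PHs=1-\tau,\quad s^\top HPHs=p-1+\tau .$$
The determinant formula for a rank-two perturbation gives
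$$\frac{\det(I+H_+)}{\det(I+H)}=\det\begin{pmatrix}1+\tau&-\frac{1-\tau}p\\[2pt]1-\tau&\frac{1-\tau}p\end{pmatrix}=\frac{2(1-\tau)}p .$$
This proves the equality in (\ref{eq:Sdec}). By the Cauchy-Schwarz inequality, $1\le(s^\top Ps)(s^\top P^{-1}s)=\tau(1+p)$. Hence $1-\tau\le p/(1+p)$, which proves the inequality. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:dm}}
\label{app:dm}

Summing (\ref{eq:Srec}) with $\nu=1$ gives $\sum_kW_k<\infty$. Let $p_k,\tau_k$ be the quantities of Lemma~\ref{lem:S}(b) for $(H_k,\bar G_k,s_k)$. From $0\le w(p_k)\le W_k\to0$ we get $p_k\to1$. The equality in (\ref{eq:Sdec}) then gives $\tau_k\to1/2$.

In the normalized variables $\tilde H,\tilde s$ of Appendix~\ref{app:S},
$$\tilde s^\top(\tilde H-I)^2(I+\tilde H)^{-1}\tilde s=p_k-3+4\tau_k\to0 .$$
The matrices $\tilde H$ are bounded by Proposition~\ref{prop:main}(ii), so $(\tilde H-I)\tilde s\to0$. This means that $\|H_ks_k-u_k\|=o(\|s_k\|)$. The first claim follows because $\bar G_k\to G(x^\star)$.

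Now let $\rho=\eta=0$. By Lemma~\ref{lem:desc}, $t_k$ is bounded away from zero, so $d_k\to0$. For $t=1$, the bracket in (\ref{eq:model}) equals
$$\tfrac12d_k^\top G(x^\star)d_k+o(\|d_k\|^2)=\big(\tfrac12+o(1)\big)\|d_k\|_{H_k}^2 .$$
Since $\alpha<1/2$, this is at most $(1-\alpha)|D_k|$ for large $k$. Thus $t_k=1$, and (\ref{eq:dir}) becomes $u_k-H_ks_k\in\partial Q_k(x_{k+1})$. The functions $Q_k$ are uniformly strongly convex, so $\|x_{k+1}-T_k\|=o(\|s_k\|)$.

In particular $T_k\to x^\star$. If $f_2=0$ and $\{z_k\}$ takes finitely many values, so does $\{T_k\}$. Hence $T_k=x^\star$ for large $k$. Together with $\|s_k\|\le\|x_{k+1}-x^\star\|+\|x_k-x^\star\|$, this gives $\|x_{k+1}-x^\star\|=o(\|x_k-x^\star\|)$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:cex}}
\label{app:cex}

As in other quasi-Newton counterexamples \cite{dai,dfp}, we construct the iterates first and interpolate the objective afterwards. The path circles a fixed loop, and each lap multiplies one eigenvalue of $H_k$ by a factor larger than one. This eigenvalue lets the algorithm ignore a non-zero slope.

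Write $x=(x^1,x^2,x^3)$ in the basis $e_1,e_2,e_3$, call $x^3$ the height, and put $c=1/400$. Let $\Gamma$ be the boundary of $[0,20]^2$, oriented counterclockwise, with its corners replaced by quarter circles of radius $1$. Let $\chi\in C^\infty(\R^2)$ equal $1$ within distance $3$ of $(20,0)$ and $0$ beyond distance $4$. Define
$$f_1(x)=\tfrac12\|x\|^2+\tfrac\gamma2\chi(x^1,x^2)(x^1)^2,$$
with $\gamma>0$ so small that $\|G-I\|\le c$ everywhere. Then $G=\diag(1+\gamma,1,1)$ over the inner disc, and $G=I$ outside the outer one.

The path consists of laps $i=i_0,i_0+1,\dots$ The symbols $o$ and $O$ refer to $i\to\infty$, and $i_0$ is taken large enough for all the estimates below. Lap $i$ starts at $(2,0,1/i)$ with
\begin{equation}\label{eq:lap}
H=\diag(1,\Lambda_i,1),\qquad\Lambda_i\ge(1+\gamma/2)^i .
\end{equation}
For $i=i_0$, this is our choice of $H_0$. Set $\sigma_i=i^{-6}$. Note that a horizontal step has a horizontal vector $u_k$, and hence preserves the relation $He_3=e_3$.

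\medskip\noindent i) \underline{First phase of lap $i$.}
We take $i^6$ steps $s=\sigma_i(1,\zeta_l,0)$, $l=1,\dots,i^6$, in the region where $G=I$. Put $\zeta_0=0$. Before step $l$, the symmetric matrix $H-I$ annihilates $e_3$ and $(1,\zeta_{l-1},0)$. So
$$H=I+\lambda_ln_ln_l^\top,\qquad n_l=(-\zeta_{l-1},1,0).$$
Choose $\zeta_l=\zeta_{l-1}+c/(\lambda_l\sigma_i)$. Then
\begin{equation}\label{eq:ph1}
Hs-s=c\,n_l,\qquad s^\top Hs=\|s\|^2+c^2/\lambda_l .
\end{equation}
By (\ref{eq:det}), this step divides $\det H=1+\lambda_l\|n_l\|^2$ by a number in $[1,1+i^{12}/\lambda_l]$. Since $\Lambda_i$ is exponentially large, induction on $l$ gives
$$\lambda_l\ge\Lambda_i/3,\qquad0\le\zeta_l\le\bar\zeta_i:=3i^{12}(1+\gamma/2)^{-i},$$
and $\det H=(1-o(1))\Lambda_i$ throughout. The phase ends at $x^1=3$.

\medskip\noindent ii) \underline{Second phase of lap $i$.}
The iterates now lie on a $C^1$, piecewise smooth curve of curvature at most $1$, made of the following pieces.
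\begin{itemize}
\item It continues straight until $x^1=4$.
\item It joins the line $x^2=0$ tangentially at $x^1=5$, through a horizontal bend of curvature $o(1)$, and follows this line until $x^1=6$.
\item For $x^1=6+t$, $t\in[0,1]$, it stays in the plane $x^2=0$ at height $1/i-g_i(3t^2-2t^3)$, where $g_i=1/i-1/(i+1)$.
\item It follows $\Gamma$ at height $1/(i+1)$ until $(2,0,1/(i+1))$.
\end{itemize}
The first step lengths decrease from $\sigma_i$ with ratio $1-1/i$, down to a value $\sigma'\le1/(i\Lambda_i)$. The last steps have the same lengths in reverse order. Each of these two groups has total length at most $i\sigma_i$, so it lies on a straight piece. The rest of the curve is cut into equal arcs of length $(1+o(1))\sigma'$.

The steps along $e_1$ before the descent produce $He_1=e_1$. During the descent, therefore, $Hs=s=u$ and $H$ does not change. It follows that, in both phases, $H_ke_3=e_3$ and $\|H_k\omega-\omega\|\le c$ for some horizontal unit vector $\omega$. In the basis $(\omega,\omega^\perp)$, the horizontal block of $H_k$ is
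$$\begin{pmatrix}a&b\\b&(\det H_k+b^2)/a\end{pmatrix},\qquad|a-1|\le c,\quad|b|\le c .$$
Consequently,
\begin{equation}\label{eq:Hb}
\det H_k\ge2\ \Longrightarrow\ \tfrac12I\preceq H_k\preceq2(\det H_k)I .
\end{equation}

Let $\omega_k=s_k/\|s_k\|$. Since $(H_k-\bar G_{k-1})\omega_{k-1}=0$, equation (\ref{eq:det}) reads
$$\frac{\det H_{k+1}}{\det H_k}=\frac{\omega_k^\top\bar G_k\omega_k}{\omega_k^\top\bar G_{k-1}\omega_k+\pi_k},$$
where $|\pi_k|\le\|H_k-\bar G_{k-1}\|\,\|\omega_k-\omega_{k-1}\|^2$.

If the $\pi_k$ are omitted, these factors equal $1$ except while the path crosses the annulus between the two discs. On entering, $\omega_k=e_1$ and their product telescopes to $1+\gamma$. On leaving, $\omega_k=e_2$ and it telescopes to $1$. All partial products lie in $[1/2,2]$.

Over the phase, $\|\omega_k-\omega_{k-1}\|=O(\sigma')$ and $\sum\|\omega_k-\omega_{k-1}\|^2=O(\sigma')$. As long as $\det H_k\in[\Lambda_i/4,4\Lambda_i]$, (\ref{eq:Hb}) gives $\sum|\pi_k|=O(\Lambda_i\sigma')=o(1)$. By induction, the determinant stays in this interval, and it ends at $\Lambda_{i+1}=(1+\gamma+o(1))\Lambda_i$.

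The last step is along $e_1$ with $G=I$, so (\ref{eq:lap}) holds for $i+1$. Thus $H_k\succeq I/2$ for all $k$, and $\{H_k\}$ is unbounded. In the second phase we also have
\begin{equation}\label{eq:ph2}
\|H_k\omega_k-\omega_k\|\le c+O(\Lambda_i\sigma')\le2c .
\end{equation}

\medskip\noindent iii) \underline{Geometry of the path.}
By construction,
\begin{equation}\label{eq:slow}
\|s_{k+1}-s_k\|=o(\|s_k\|).
\end{equation}
We claim that
\begin{equation}\label{eq:chord}
\sum_{l=j}^{k-1}\|s_l\|^2\le\frac{\|x_k-x_j\|^2}{100}\qquad\text{if }k-j\ge800 .
\end{equation}
Let $\ell$ be the length of the path from $x_j$ to $x_k$. If $\ell\le1$, the direction turns by at most $1+o(1)$ radians, so $\|x_k-x_j\|\ge\ell/2$. By (\ref{eq:slow}), each of these steps has length at most $2\ell/800$. The sum is thus at most $\ell^2/400$, which proves (\ref{eq:chord}).

If $\ell>1$ and $x_j$ belongs to lap $i$, the sum is $O(\sum_{i'\ge i}\sigma_{i'})=O(i^{-5})$. Either $\|x_k-x_j\|\ge1/10$, or the path has gone round all of $\Gamma$ except possibly an arc of length $1/5$. In the latter case it has lost a height of at least $g_{i+1}/2$, which is of order $i^{-2}$. So (\ref{eq:chord}) holds again.

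Set $F_k=\frac34\sum_{l\ge k}\|s_l\|^2$. For $j\ne k$ and $\Delta=x_j-x_k$, we show that
\begin{align}
\|s_k\|&\le2\|\Delta\|,\label{eq:g1}\\
F_j-F_k+s_k^\top\Delta&\le\|\Delta\|^2/3,\label{eq:g2}\\
|(H_ks_k-s_k)^\top\Delta|&\le\|\Delta\|^2/100 .\label{eq:g3}
\end{align}

If $|j-k|<800$, then $\Delta=(j-k)s_k+o(\|s_k\|)$. Otherwise, (\ref{eq:slow}) and (\ref{eq:chord}) give $\|s_k\|\le\|\Delta\|/5$. This proves (\ref{eq:g1}).

For $j>k$, the left side of (\ref{eq:g2}) is at most $-\frac34\|s_k\|^2+\|s_k\|\|\Delta\|\le\|\Delta\|^2/3$. For $0<k-j<800$, it equals $(k-j)(-\frac14+o(1))\|s_k\|^2\le0$. For $k-j\ge800$, it is at most $(\frac3{400}+\frac15)\|\Delta\|^2$. This proves (\ref{eq:g2}).

If step $k$ is in a second phase, (\ref{eq:g3}) follows from (\ref{eq:ph2}) and (\ref{eq:g1}). If it is in the first phase of lap $i$, the left side of (\ref{eq:g3}) is $c|n_l^\top\Delta|\le2c\|\Delta\|$, which suffices when $\|\Delta\|\ge1/2$. When $\|\Delta\|<1/2$, the point $x_j$ has first coordinate in $[3/2,7/2]$, some height $1/i'$, and second coordinate $O(\bar\zeta_{i'})$. With $i''=\min(i,i')$, we get $|n_l^\top\Delta|=O(\bar\zeta_{i''})$, which is exponentially small in $i''$. On the other hand $\|\Delta\|\ge\sigma_{i''}/2$, by (\ref{eq:g1}) if $i'=i$ and by the difference of heights otherwise. This proves (\ref{eq:g3}).

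\medskip\noindent iv) \underline{The objective.}
Let $z_k=\nabla f_1(x_k)+H_ks_k$. These vectors are bounded, by (\ref{eq:ph1}) and (\ref{eq:ph2}). Define
$$A_k(x)=f_1(x_k)-F_k+z_k^\top(x-x_k),\qquad h_2=\sup_kA_k .$$
Then $h_2$ is convex and Lipschitz. From $G\succeq(1-c)I$, (\ref{eq:g2}) and (\ref{eq:g3}),
\begin{equation}\label{eq:interp}
A_j(x_j)-A_k(x_j)\ge\Big(\frac{1-c}2-\frac13-\frac1{100}\Big)\|\Delta\|^2\ge\frac{\|\Delta\|^2}{10}.
\end{equation}
Hence $h_2(x_k)=A_k(x_k)$ and $z_k\in\partial h_2(x_k)$.

Let $h_1$ be the indicator of a closed ball whose interior contains the closure of the path. Then $F(x_k)=F_k$ and $v_k=-H_ks_k$, so the exact direction is $d_k=s_k$. By (\ref{eq:ph1}) and (\ref{eq:ph2}), $|D_k|=s_k^\top H_ks_k\le\frac32\|s_k\|^2$. Thus $F_k-F_{k+1}\ge|D_k|/2$, and the unit step is accepted. The sequence is therefore a run of Algorithm~\ref{alg}.

\medskip\noindent v) \underline{A non-stationary limit point.}
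The point $\bar x=(5/2,0,0)$ is a limit point of the sequence and is not an iterate. Letting $x_j\to\bar x$ in (\ref{eq:interp}) gives
$$A_k(\bar x)\le h_2(\bar x)-\|\bar x-x_k\|^2/10 .$$
The closure of $\{A_k\}$ is a compact family of affine functions. So $\partial h_2(\bar x)$ is the convex hull of the slopes of its members that are active at $\bar x$. By the last inequality, each such member is a limit of functions $A_k$ with $x_k\to\bar x$. These indices tend to infinity and eventually belong to first phases, so (\ref{eq:ph1}) gives $z_k\to\nabla f_1(\bar x)+ce_2$. We conclude that
$$\nabla f(\bar x)+\partial h_1(\bar x)-\partial h_2(\bar x)=\{-ce_2\},$$
and $\bar x$ is not stationary. \hfill$\square$

\end{document}
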